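# Incremental Methods for Convex Sums of Weakly Convex Functions: Tight Bounds for the Cyclic Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Zhu, So and Lee analyzed the incremental subgradient, proximal point and prox-linear methods for averages of $m$ Lipschitz, weakly convex components. We determine how fast these methods can be when the average itself is *convex*, for $m\ge3$ and one stepsize per epoch. In the cyclic order, the worst-case number of epochs needed to reach a small objective gap $\varepsilon$ is $\Theta(\varepsilon^{-3})$, and we find its exact dependence on all problem parameters up to universal constants. The lower bound holds in dimension three and for every stepsize sequence, even one chosen with hindsight. In dimension at most $m$, a bound of $\Omega(\varepsilon^{-3})$ component steps holds for every sequence of permutations. Random reshuffling can therefore be polynomially slower than the stochastic subgradient method, which needs $\mathcal O(\varepsilon^{-2})$ steps. Within explicit parameter ranges, the construction also shows that the $\mathcal O(\varepsilon^{-4})$ stationarity bound, the linear rate under sharpness and the initialization radius of Li et al. have optimal order for the cyclic methods, even on convex objectives.

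## 1. Introduction

Our subject is the finite-sum problem

$$\min_{x\in\mathbb R^n}\ f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

in which every $f_i$ is $L$-Lipschitz and $\tau$-weakly convex, meaning that $f_i+\frac\tau2\|\cdot\|^2$ is convex. We write $\mathcal X\neq\emptyset$ for the set of minimizers and $f^\star$ for the optimal value.

Negative curvature can cancel in an average, so $f$ may be convex although the $f_i$ are not. Smooth sums of this kind are well studied [12]. They arise, for example, as proximal subproblems whenever the average has a much smaller weak convexity modulus than its terms. The stochastic subgradient method benefits fully from this cancellation. We show that incremental methods do not.

### 1.1. The Algorithms

Epoch $k$ uses a stepsize $\mu_k>0$ and a permutation $\pi_k$ of $\{1,\dots,m\}$. It starts at $x_{k,0}=x_k$ and ends at $x_{k+1}=x_{k,m}$. With $i=\pi_k(j)$, its $j$-th step is one of the following.

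**Incremental subgradient method:**
$$x_{k,j}\in x_{k,j-1}-\mu_k\,\partial f_i(x_{k,j-1}).$$

**Incremental proximal point method:**
$$x_{k,j}\in\operatorname*{argmin}_x\ f_i(x)+\tfrac1{2\mu_k}\|x-x_{k,j-1}\|^2.$$

**Incremental prox-linear method:** Here $f_i=h_i\circ c_i$, with $h_i$ convex and Lipschitz and $c_i$ smooth with Lipschitz Jacobian. Using the model $f_i(w;x)=h_i\big(c_i(x)+\nabla c_i(x)^T(w-x)\big)$,
$$x_{k,j}=\operatorname*{argmin}_x\ f_i(x;x_{k,j-1})+\tfrac1{2\mu_k}\|x-x_{k,j-1}\|^2.$$

### 1.2. Prior Arts

For convex components, the incremental subgradient and proximal methods reach objective gap $\varepsilon$ in $\mathcal O(\varepsilon^{-2})$ epochs [1, 10]. For weakly convex components, Li, Zhu, So and Lee [9] proved that all three methods find an $\varepsilon$-nearly stationary point in $\mathcal O(\varepsilon^{-4})$ epochs, using the measure of [3]. If $f$ is $\alpha$-sharp, they also obtained linear convergence with factor $\sqrt{1-\alpha^2/(5L^2)}$ from initial distance at most $\alpha/(2\tau)$.

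Li and Pan [8] proved an $\Omega(\varepsilon^{-4})$ stationarity lower bound for all algorithms that use a subgradient oracle. Their objective is nonconvex, its dimension grows with $1/\varepsilon$, and their oracle does not supply proximal steps.

For smooth strongly convex sums and constant stepsizes, lower bounds for permutation-based methods appear in [2, 6, 11]. The closest to ours are those of Cha, Lee and Yun [2], who allow arbitrary permutations, and Kim, Cha and Yun [6]. Both papers treat nonconvex components. In that setting, once the number of epochs is large, nonconvexity worsens the dependence on the condition number but leaves the exponent of the rate unchanged. For nonsmooth convex components, Koren et al. [7] showed that sampling without replacement can lose powers of $m$.

These results leave the following question open:

> *If the average is convex but the components are only weakly convex, can some choice of stepsizes or orders restore the convex rates?*

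The answer is no. We borrow two ideas from the smooth literature. Regular polygons occur as hard trajectories in [6], and Smith et al. [13] showed that a finite stepsize makes shuffled gradient descent follow a modified objective. We build a nonsmooth instance in which such a modification creates many traps that are invisible in $f$ and that no stepsize sequence can cross quickly.

## 2. Main Complexity Results

### 2.1. Preliminaries

**Assumption 1.** *Each $f_i$ is $L$-Lipschitz and $\tau$-weakly convex, with $\tau>0$. For the prox-linear method, each model $f_i(\cdot\,;x)$ is also $L$-Lipschitz, and $|f_i(w)-f_i(w;x)|\le\frac\tau2\|w-x\|^2$.*

An *instance* consists of components satisfying Assumption 1 and a starting point $x_0$. For the prox-linear method it includes the composite representations.

**Sharpness and Stationarity.** The function $f$ is *$\alpha$-sharp*, with $0<\alpha\le L$, if $f(x)-f^\star\ge\alpha\operatorname{dist}(x,\mathcal X)$ for all $x$. We measure stationarity by $\|\nabla F(x)\|$, where $F$ is the Moreau envelope
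$$F(x)=\min_w\ f(w)+\tfrac{3\tau}2\|w-x\|^2.$$
If $\bar x$ attains this minimum, then $\nabla F(x)=3\tau(x-\bar x)\in\partial f(\bar x)$; see [3].

**Runs.** A *run* is any sequence generated by the method, with any positive stepsizes and any choice of subgradients or minimizers. Our lower bounds concern two settings, each with an associated integer $M$:

- **(C)** the cyclic order $\pi_k=\mathrm{id}$, with $M=1$;
- **(A)** arbitrary permutations $\pi_k$, with $M=\lfloor m/3\rfloor$.

An instance *requires $N$ epochs* for a target if, in every run of the given setting, no convex combination of $\{x_k:k\le N\}$ meets the target.

In each theorem below, part (a) holds for all three methods and all permutations. In part (b), we fix any one method, any $m\ge3$ and either setting. The constant $c>0$ is universal.

### 2.2. Global Convergence

**Theorem 1 (objective gap).** *Consider convex $f$, $\operatorname{dist}(x_0,\mathcal X)\le R$, and the target $f(x)-f^\star\le\varepsilon$.*

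*(a) If $\varepsilon\le LR$, then with a suitable constant stepsize some $x_k$ meets the target, where*
$$k\le14\,\frac{L^2R^2}{\varepsilon^2}+56\,\frac{\tau L^2R^4}{\varepsilon^3}.$$

*(b) If $M\varepsilon\le c\min\{LR,L^2/\tau\}$, some such instance on $\mathbb R^{2M+1}$ requires*
$$\frac cM\left(\frac{L^2R^2}{\varepsilon^2}+\frac{\tau L^2R^4}{\varepsilon^3}\right)\quad\text{epochs.}$$

For the cyclic order, the two bounds agree up to a universal factor. In setting (A), the lower bound amounts to $\Omega(\tau L^2R^4/\varepsilon^3)$ component steps for every realization of every shuffling rule.

By comparison, an independently sampled component subgradient has its mean in $\partial f$. The classical analysis of the averaged stochastic subgradient method therefore gives expected gap $\varepsilon$ in $\lceil L^2R^2/\varepsilon^2\rceil$ steps on the same instance.

**Theorem 2 (stationarity).** *Consider $f(x_0)-f^\star\le\Delta$ and the target $\|\nabla F(x)\|\le\varepsilon$.*

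*(a) If $\varepsilon\le L$, then with a suitable constant stepsize some $x_k$ with $k\le168\,\tau L^2\Delta/\varepsilon^4$ meets the target.*

*(b) If $M\Delta\le L^2/\tau$ and $\varepsilon\le c\min\{L/M,\sqrt{\tau\Delta}\}$, some such instance on $\mathbb R^{2M+1}$ with convex $f$ requires $c\,\tau L^2\Delta/(M\varepsilon^4)$ epochs.*

Part (a) is [9, Theorem 1] with a tuned stepsize. Part (b) shows that convexity of $f$, dimension three and stepsizes chosen with hindsight, taken together, do not improve it for the cyclic order.

### 2.3. Convergence under Sharpness

**Theorem 3.** *Consider convex and $\alpha$-sharp $f$, $\operatorname{dist}(x_0,\mathcal X)\le R$, and the target $\operatorname{dist}(x,\mathcal X)\le\varepsilon$, where $\varepsilon\le R/2$. Put*
$$N_\star=\frac{L^2}{\alpha^2}\left(\frac{\tau R}{\alpha}+\log\frac R\varepsilon\right).$$

*(a) With suitable predetermined stepsizes, every $x_k$ with $k\ge112N_\star$ meets the target.*

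*(b) If $M\alpha\le cL$ and $M\alpha R\le L^2/\tau$, some such instance on $\mathbb R^{2M+1}$ requires $cN_\star/M$ epochs.*

For the cyclic order, taking $R=\alpha/(2\tau)$ shows that the contraction $1-\Theta(\alpha^2/L^2)$ in [9, Theorem 2] is optimal. The initialization radius also has optimal order. For $\alpha/\tau\le R\le L^2/(\alpha\tau)$, the cost of merely halving the distance grows linearly in $R$, although $f$ has no spurious stationary points.

## 3. Proofs of the Lower Bounds

All three lower bounds follow from one construction.

**Proposition 4.** *There are universal constants $c_0,C_0>0$ with the following property. Fix a method, $m\ge3$ and a setting, and suppose that $M\alpha\le c_0L$ and $M\alpha R\le L^2/\tau$. Then there is an instance on $\mathbb R^{2M+1}$ such that $f$ is convex and $\alpha$-sharp, $\mathcal X=\{0\}$, $\|x_0\|=R$ and $f(x_0)-f^\star=\alpha R$. In every run, the first coordinate $s_k$ of $x_k$ satisfies*

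$$s_k\ge R\exp(-C_0M\alpha^2k/L^2)\quad\text{for all }k,\tag{2}$$

$$s_k>R/2\quad\text{for all }k\le\frac{c_0L^2}{M\alpha^2}\Big(1+\frac{\tau R}\alpha\Big).\tag{3}$$

*Proof of Theorems 1(b)–3(b).* Lower bounds on the first coordinate pass to convex combinations. Theorem 3(b) follows by taking the larger of the two bounds given by (2) and (3).

For Theorem 1(b), take $\alpha=2\varepsilon/R$. A point with first coordinate above $R/2$ then has gap above $\varepsilon$, so (3) gives the claim.

For Theorem 2(b), take $\alpha=2\varepsilon$ and $R=\Delta/\alpha$, and let $\|x\|>R/2$. If $\bar x\ne0$, convexity and sharpness give $\|\nabla F(x)\|\ge\alpha>\varepsilon$. If $\bar x=0$, then $\|\nabla F(x)\|=3\tau\|x\|>3\tau\Delta/(4\varepsilon)>\varepsilon$. Again (3) gives the claim. ∎

### 3.1. The Construction

Rescaling the functions and the stepsizes, we may assume $L=2$. Let $q=m$ in setting (C) and $q=3$ in setting (A). We use $M$ groups of $q$ components each. The at most two remaining components are zero and do not move the iterate. Write $x=(s,y^1,\dots,y^M)$, with $s\in\mathbb R$ and $y^a\in\mathbb R^2$, and let $x_0=(R,0,\dots,0)$.

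During an epoch, group $a$ will drive $y^a$ approximately around a regular polygon. On certain intervals of $s$, this motion pushes $s$ away from the solution.

**Parameters.** Set
$$\delta=10^{-9},\quad\gamma=\frac{\alpha m}{qM}\in[\alpha,2\alpha],\quad\beta=\frac\gamma\delta,\quad\ell=\frac{10^6\beta}{\delta^2\tau},\quad r=\frac{24\beta\ell}\delta,\quad W=\frac{1000\beta R}\delta.$$
For $c_0\le\delta^2/4$, the hypotheses give $M\beta\le\delta$ and $M\beta R\le8/(\delta\tau)$. We will use them in the form
$$M\beta\le\delta,\qquad120M\beta W\le\ell.\tag{4}$$

**Directions.** Identify $\mathbb R^2$ with $\mathbb C$, let $\zeta=e^{2\pi\sqrt{-1}/q}$, and define the unit vectors
$$e_i=\zeta^i,\qquad w_i=\zeta^{i+1}\frac{|1-\zeta|}{1-\zeta}.$$
They satisfy $w_{i-1}-w_i=|1-\zeta|\,e_i$. Define $v_i$ as follows.

| Setting | Subgradient | Proximal point, prox-linear |
|---|---|---|
| (C) | $v_i=w_{i-1}$ | $v_i=w_i$ |
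| (A) | $v_i=e_i$ | $v_i=-e_i$ |

In all cases $\sum_{i=1}^qe_i=\sum_{i=1}^qv_i=0$.

**A Periodic Function.** Take the $16$-periodic triangle wave equal to $-t$ on $[-4,4]$ and to $t-8$ on $[4,12]$. Let $b_0$ be its convolution with a smooth, even probability density supported in $[-1,1]$ and bounded by $1$. Then $b(s)=\beta\ell\,b_0(s/\ell)$ satisfies
$$|b|\le4\beta\ell=\delta r/6,\qquad|b'|\le\beta,\qquad|b''|\le2\beta/\ell.$$
For $z\in16\ell\mathbb Z$, call $(z-3\ell,z+3\ell)$ a *ramp* and $(z-2\ell,z+2\ell)$ a *trap*. On every ramp, $b'=-\beta$.

**Components.** Let
$$\phi(y)=\sqrt{r^2+\|y\|^2},\qquad G(s,y)=\delta\|y\|+\max\{\gamma|s|,\ \delta\|y\|-12\beta s\}.$$
For $a=1,\dots,M$ and $i=1,\dots,q$, define
$$f_{a,i}(x)=\langle e_i,y^a\rangle+G(s,y^a)+\delta\phi(y^a)+b(s)\langle v_i,\nabla\phi(y^a)\rangle.\tag{5}$$
In setting (C), $f_i=f_{1,i}$. The first and last terms cancel in the average, so
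$$f(x)=\frac qm\sum_{a=1}^M\big[G(s,y^a)+\delta\phi(y^a)\big]$$
is convex. Since $\alpha\le\delta\beta\le\delta^2/M$,
$$f(x)-f(0)\ge\alpha|s|+\frac{\delta}{2M}\sum_a\|y^a\|\ge\alpha\|x\|.$$
Also $f(x_0)-f(0)=\alpha R$.

Every subgradient $g=(g^s,g^y)\in\partial G(s,y)$ has the following properties:

- **(G1)** $-12\beta\le g^s\le\gamma$ and $\|g^y\|\le2\delta$.
- **(G2)** If $y\neq0$, then $g^y=t\,y/\|y\|$ for some $t\ge\delta$.
- **(G3)** If $\delta\|y\|>13\beta|s|$, then $g^s=-12\beta$.

### 3.2. Regularity and Single Steps

Consider a step $x\mapsto x'=x-\mu d$ that uses $f_{a,i}$. Its *evaluation point* $(\hat s,\hat y)$ is the $(s,y^a)$-part of $x$ for the subgradient method, and of $x'$ for the other two methods.

**Lemma 5.** *The components (5) have composite representations for which Assumption 1 holds with $L=2$. In every step, $d$ vanishes outside its $s$-part $d^s$ and its $y^a$-part $d^y$, and for some $g\in\partial G(\hat s,\hat y)$,*
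$$|d^s-g^s|\le2\beta,\qquad\|d^y-e_i\|\le4\delta.\tag{6}$$
*If $\mu\le W$ and the first coordinates of $x$ and $x'$ lie in one ramp, then for some $g\in\partial G(\hat s,\hat y)$,*
$$\begin{aligned}d^s&=\theta\big(g^s-\beta\langle v_i,\nabla\phi(\hat y)\rangle\big),\\ d^y&=e_i+g^y+\delta\nabla\phi(\hat y)+b(\hat s)\nabla^2\phi(\hat y)v_i,\end{aligned}\tag{7}$$
*where $\theta\in[\frac12,1]$ is the same for all steps with stepsize $\mu$.*

*Proof.* The eigenvalues of $\nabla^2\phi$ lie in $[r^2/\phi^3,\,1/\phi]$. Fix $\xi\in\mathbb R^2$ and a unit vector $v$, and put $Q=D^2\phi[\xi,\xi]$. Then $\|\xi\|\le\phi^{3/2}\sqrt Q/r$ and $|D^2\phi[v,\xi]|\le\sqrt{Q/\phi}$. Differentiation gives
$$D^3\phi[v,\xi,\xi]=-\frac1\phi\Big(\langle\nabla\phi,v\rangle Q+2\langle\nabla\phi,\xi\rangle D^2\phi[v,\xi]\Big),$$
and hence $|D^3\phi[v,\xi,\xi]|\le3Q/r$.

Let $K=1/(\delta r)=1/(24\beta\ell)$. On the strip $|u|\le\delta r/6$, define
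$$H_i(y,u)=\delta\phi(y)+u\langle v_i,\nabla\phi(y)\rangle+Ku^2.$$
Its second derivative in the direction $(\xi,t)$ is at least
$$\frac{\delta Q}2-2|t|\sqrt{Q/r}+\frac{2t^2}{\delta r},$$
which is a perfect square. So $H_i$ is convex on the strip, where also $\|\nabla_yH_i\|\le7\delta/6$ and $|\partial_uH_i|\le4/3$. Extend $H_i$ to $\mathbb R^3$ as the supremum of its tangent planes. The extension is convex and has the same Lipschitz constants in $y$ and in $u$.

Now $f_{a,i}$ is the composition of the convex Lipschitz function
$$(x,u,t)\mapsto\langle e_i,y^a\rangle+G(s,y^a)+H_i(y^a,u)-t$$
with the smooth map $x\mapsto(x,b(s),Kb(s)^2)$. We have $|b''|\le2\beta/\ell$ and $|(Kb^2)''|\le3\beta/(4\ell)$. Therefore
$$|f_{a,i}(x')-f_{a,i}(x';x)|\le\frac12\Big(\frac83+\frac34\Big)\frac\beta\ell(s'-s)^2\le\frac\tau2\|x'-x\|^2.$$
It follows that $f_{a,i}+\frac\tau2\|\cdot\|^2$ is the supremum over $x$ of the convex functions $f_{a,i}(\cdot\,;x)+\tau\langle x,\cdot\rangle-\frac\tau2\|x\|^2$. This proves weak convexity.

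The terms of $f_{a,i}$ other than $\langle e_i,y^a\rangle+G$ are $(7\delta/6)$-Lipschitz in $y^a$ and $2\beta$-Lipschitz in $s$. The same holds for each model, because $\frac43|b'|+2K|bb'|\le2\beta$. With (G1), all subgradients of the components and of the models have norm at most $1+4\delta+14\beta\le2$. The direction $d$ is such a subgradient at the evaluation point, by definition or by the optimality condition. This proves (6).

For the first two methods, (7) holds with $\theta=1$ by differentiating (5). For the prox-linear method, $b$ is affine on the open ramp, so there
$$f_{a,i}(x';x)=f_{a,i}(x')+K\beta^2(s'-s)^2.$$
The optimality condition gives (7) with $\theta=(1+2K\beta^2\mu)^{-1}$. Finally, $2K\beta^2\mu=\beta\mu/(12\ell)\le1$ by (4). ∎

### 3.3. One Epoch

Fix an epoch with stepsize $\mu$ that starts at first coordinate $s>0$ and ends at $s^+$. Put $\eta=q\mu$. Let $\sigma_a$ be the total change in the first coordinate caused by the steps of group $a$, so that $s^+-s=\sum_a\sigma_a$. By (6) and (G1),
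$$\sigma_a\ge-3\beta\eta,\qquad\text{and the first coordinate stays within }14M\beta\eta\text{ of }s.\tag{8}$$

Fix a group $a$. Let $y$ and $y^+$ be the values of $y^a$ at the start and end of the epoch. Only the steps of this group change $y^a$. Suppose its components are used in the order $i_1,\dots,i_q$, with evaluation points $(\hat s_j,\hat y_j)$.

Define $p_0=y$ and $p_j=p_{j-1}-\mu e_{i_j}$. These points are the vertices of a regular $q$-gon of perimeter $\eta$, with $p_q=p_0$. In setting (A), this holds because every ordering of $e_1,e_2,e_3$ traces an equilateral triangle. Let $\hat p_j=p_{j-1}$ for the subgradient method and $\hat p_j=p_j$ otherwise. Each vertex occurs once among the $\hat p_j$. By (6) and $\|p_j-y\|\le\eta/2$,
$$\|\hat y_j-\hat p_j\|\le4\delta\eta,\qquad\|y^+-y\|\le4\delta\eta,\qquad\|\hat y_j-y\|\le\eta.\tag{9}$$

The last terms in (5) cancel at a common point. The next lemma shows that their derivatives in $s$ do not cancel along the polygon.

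**Lemma 6.** *With $\Lambda=r+\|y\|+\eta$,*
$$\frac1q\sum_{j=1}^q\langle v_{i_j},\nabla\phi(\hat y_j)\rangle\ge\frac16\Big(\frac\eta{7\Lambda}\Big)^3-56\delta.$$

*Proof.* Let $\rho=\mu/|1-\zeta|$ in setting (C) and $\rho=\mu/2$ in setting (A). In both cases $\eta/7\le\rho\le\Lambda$. Convexity gives $\rho\langle v,\nabla\phi(\hat y)\rangle\ge\phi(\hat y)-\phi(\hat y-\rho v)$. Since $\phi$ is $1$-Lipschitz, (9) shows that the average in the lemma is at least $J/\rho-56\delta$, where
$$J=\frac1q\sum_j\big[\phi(\hat p_j)-\phi(\hat p_j-\rho v_{i_j})\big].$$
It suffices to prove $J\ge\rho^4/(6\Lambda^3)$.

For any $o,w\in\mathbb R^2$, expanding the squares gives
$$\phi(o+w)^2-\big(\phi(o)+\langle\nabla\phi(o),w\rangle\big)^2=\|w\|^2-\langle\nabla\phi(o),w\rangle^2\ge0.$$
Factoring the left side yields
$$\phi(o+w)-\phi(o)-\langle\nabla\phi(o),w\rangle\ge\frac{\|w\|^2-\langle\nabla\phi(o),w\rangle^2}{2\phi(o+w)}.\tag{10}$$
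Note that $\phi\le\Lambda$ on the convex hull of the polygon.

In setting (C), $\hat p_j=o+\rho v_j$, where $o$ is the center. We have $\frac1q\sum_jv_jv_j^T=\frac12I$ because $q\ge3$. Averaging (10) over $w=\rho v_j$ gives $J\ge\rho^2/(4\Lambda)$, which is enough.

In setting (A), $o_j=\hat p_j-\rho v_{i_j}$ is the midpoint of the $j$-th edge. Hence
$$J=\frac13\sum_{j=1}^3\Big[\frac{\phi(p_{j-1})+\phi(p_j)}2-\phi(o_j)\Big].$$
Let $t_j$ be the distance from the origin to the line containing that edge. Then
$$1-\langle\nabla\phi(o_j),e_{i_j}\rangle^2=\frac{r^2+t_j^2}{\phi(o_j)^2}\ge\frac{t_j^2}{\Lambda^2}.$$
Applying (10) with $w=\pm\rho e_{i_j}$ gives $J\ge\rho^2\sum_jt_j^2/(6\Lambda^3)$. The signed distances from any point to the sides of an equilateral triangle sum to its altitude, which here is $\sqrt3\rho$. So $\sum_jt_j^2\ge\rho^2$ by Cauchy–Schwarz. ∎

Next we show that very large stepsizes move the iterate away from the solution.

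**Lemma 7.** *Let $S_a=\max\{\eta,\|y\|\}$. If $S_a>500\beta s/\delta$, then $\sigma_a\ge\beta\eta$.*

*Proof.* Let $o$ be the center of the polygon and $\rho_0\ge\eta/7$ its circumradius. At least $\lfloor q/2\rfloor\ge q/3$ vertices $p$ satisfy $\langle o,p-o\rangle\ge0$. Since $\|y\|\le\|o\|+\rho_0$, these vertices satisfy
$$\|p\|^2\ge\|o\|^2+\rho_0^2\ge\max\{\rho_0^2,\|y\|^2/2\}.$$
At the corresponding steps, (9) gives $\|\hat y_j\|\ge S_a/7-4\delta S_a\ge S_a/8$. By (4) and (8),
$$13\beta|\hat s_j|\le13\beta s+182M\beta^2\eta\le\Big(\frac{13}{500}+182\delta\Big)\delta S_a<\frac{\delta S_a}8.$$
So (G3) gives $g^s=-12\beta$ at these steps. With (6) and (G1), we get $\sigma_a\ge\eta(4\beta-\gamma-2\beta)\ge\beta\eta$. ∎

If $s^+<s$, some $\sigma_a$ is negative. Lemma 7 and (8) therefore give
$$s^+<s\quad\Longrightarrow\quad\eta\le500\beta s/\delta\ \text{ and }\ s^+\ge s-3M\beta\eta.\tag{11}$$
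In particular, every epoch satisfies
$$s^+\ge(1-\omega)s,\qquad\omega=1500M\beta^2/\delta\le\tfrac12.\tag{12}$$
By induction, $s_k>0$ throughout every run. Since $1-\omega\ge e^{-2\omega}$ and $\beta\le2\alpha/\delta$, this proves (2).

### 3.4. Crossing the Traps

Inside a trap, a run can still gain ground by using up a large value of $\|y^a\|$. We account for this with the potential
$$\Phi(x)=s-120\beta\sum_{a=1}^M\min\{\|y^a\|,W\}.$$
By (4), $s-\ell\le\Phi(x)\le s$.

**Lemma 8.** *If an epoch starts in a trap with $0<s\le R$, then $\Phi$ decreases by at most $13000M\beta^2\ell$, whatever the stepsize.*

*Proof.* The change in $\Phi$ is $\sum_a\Psi_a$, where, in the notation for group $a$,
$$\Psi_a=\sigma_a-120\beta\big(\min\{\|y^+\|,W\}-\min\{\|y\|,W\}\big).$$
By (9), $\Psi_a\ge\sigma_a-480\delta\beta\eta$. If $S_a>W$, Lemma 7 gives $\Psi_a\ge0$.

Suppose now that $S_a\le W$. By (4) and (8), the entire epoch stays in one ramp, so (7) applies to every step. Lemma 6, together with $g^s\le\delta\beta$ and $\theta\in[\frac12,1]$, gives
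$$\sigma_a\ge\beta\eta\left[\frac1{12}\Big(\frac\eta{7\Lambda}\Big)^3-57\delta\right].\tag{13}$$
The following three cases cover all possibilities.

*Case 1: $\|y\|>4\eta$.* By (9), $y^+$ and every $\hat y_j$ make an angle of at most $\arcsin\frac14$ with $y$. Hence $u=y^+/\|y^+\|$ satisfies $\langle u,\hat y_j\rangle\ge\frac78\|\hat y_j\|$. Using (7), (G2), $\sum_je_{i_j}=0$ and $\|b\nabla^2\phi\|\le\delta/6$, we obtain
$$\|y\|-\|y^+\|\ge\langle u,y-y^+\rangle=\mu\sum_j\langle u,d_j^y-e_{i_j}\rangle\ge\Big(\frac78-\frac16\Big)\delta\eta\ge\frac{\delta\eta}2.$$
Since $\|y\|\le W$, it follows that $\Psi_a\ge(60-57)\delta\beta\eta\ge0$.

*Case 2: $\|y\|\le4\eta$ and $\eta\ge r$.* Then $\Lambda\le6\eta$, and (13) gives
$$\Psi_a\ge\beta\eta\Big(\frac1{12\cdot42^3}-537\delta\Big)\ge0.$$

*Case 3: $\eta<r$.* Then $\Psi_a\ge-537\delta\beta r\ge-13000\beta^2\ell$.

Summing over the groups completes the proof. ∎

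*Proof of (3).* Let $T$ be the first index with $s_T\le R/2$. If there is none, we are done. By (12) and Bernoulli's inequality,
$$T\ge\frac1{2\omega}=\frac{\delta}{3000M\beta^2}.\tag{14}$$

Consider a trap $(z-2\ell,z+2\ell)\subset[R/2,R]$. Let $k_2\le T$ be the first index with $s_{k_2}\le z-2\ell$, and let $k_1$ be the last index before $k_2$ with $s_{k_1}\ge z+2\ell$.

Epoch $k_1$ decreases the first coordinate, and (12) gives $s_{k_1}\le2s_{k_1+1}\le2R$. By (11), this epoch has $\eta\le W$, so $s_{k_1+1}\ge z+2\ell-3M\beta W\ge z+\ell$. Thus
$$\Phi(x_{k_1+1})\ge z,\qquad\Phi(x_{k_2})\le z-2\ell.$$
Epochs $k_1+1,\dots,k_2-1$ all start in this trap. By Lemma 8, there are at least $1/(6500M\beta^2)$ of them.

Distinct traps are disjoint, so these counts add. If $R\ge80\ell$, the interval $[R/2,R]$ contains at least $R/(32\ell)-5/4\ge R/(64\ell)$ traps. In that case
$$T\ge\frac{R}{416000\,M\beta^2\ell}.$$
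Together with (14), which also covers $R<80\ell$, this gives $T\ge c'(1+R/\ell)/(M\beta^2)$ for a universal $c'>0$. Substituting the value of $\ell$ and using $\beta\le2\alpha/\delta$ proves (3) for sufficiently small $c_0$. This completes the proof of Proposition 4. ∎

## 4. Proofs of the Upper Bounds

As in [9, 10], we treat an epoch as one inexact subgradient step. Put $\nu_k=m\mu_k$ and $\bar d_k=(x_k-x_{k+1})/\nu_k$.

**Lemma 9.** *If $\tau\nu_k\le1$, then $\|\bar d_k\|\le L$ and, for all $w$,*
$$f(w)\ge f(x_k)+\langle\bar d_k,w-x_k\rangle-\tau\|w-x_k\|^2-3\nu_kL^2.$$

*Proof.* Write $x_{k,j}=x_{k,j-1}-\mu_kd_j$ and $i=\pi_k(j)$. Each $d_j$ is a subgradient of $f_i$ or of its model, so $\|d_j\|\le L$ and $\|x_{k,j}-x_k\|\le j\mu_kL$. We claim that, for some $\hat x\in\{x_{k,j-1},x_{k,j}\}$,
$$f_i(w)\ge f_i(x_k)+\langle d_j,w-x_k\rangle-\tfrac\tau2\|w-\hat x\|^2-2\nu_kL^2.$$

For the first two methods, use the weakly convex subgradient inequality at the point $\hat x$ where $d_j\in\partial f_i(\hat x)$, followed by Lipschitz continuity. For the prox-linear method, take $\hat x=x_{k,j-1}$ and combine
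$$f_i(w)+\tfrac\tau2\|w-\hat x\|^2\ge f_i(w;\hat x)\ge f_i(x_{k,j};\hat x)+\langle d_j,w-x_{k,j}\rangle$$
with $f_i(x_{k,j};\hat x)\ge f_i(\hat x)-\mu_kL^2\ge f_i(x_k)-\nu_kL^2$.

Finally, $\frac\tau2\|w-\hat x\|^2\le\tau\|w-x_k\|^2+\nu_kL^2$. Averaging over $j$ proves the lemma. ∎

Convexity of $f$ lets us reduce the quadratic error by testing only part of the way toward a solution. Let $D_k=\operatorname{dist}(x_k,\mathcal X)$, attained at $x^\star$. Lemma 9 with $w=x_k+t(x^\star-x_k)$ and $t\in(0,1]$ gives
$$\langle\bar d_k,x_k-x^\star\rangle\ge f(x_k)-f^\star-\tau tD_k^2-3\nu_kL^2/t.$$
Consequently,
$$D_{k+1}^2\le D_k^2-2\nu_k(f(x_k)-f^\star)+2\nu_k\tau tD_k^2+7\nu_k^2L^2/t.$$
Suppose $D_k\le\bar R$ and $0<E\le L\bar R$. Choose
$$t=\min\Big\{1,\frac{E}{4\tau\bar R^2}\Big\},\qquad\nu_k=\frac{tE}{14L^2}.\tag{15}$$
Then $\tau\nu_k\le1$, and
$$D_{k+1}^2\le D_k^2-2\nu_k(f(x_k)-f^\star)+\nu_kE.\tag{16}$$

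*Proof of Theorem 1(a).* Use (15) with $\bar R=R$ and $E=\varepsilon$, so that $\nu_k=\nu$ is constant. As long as the gap exceeds $\varepsilon$, (16) decreases $D_k^2$ by at least $\nu\varepsilon$ and so preserves $D_k\le R$. This can happen at most $R^2/(\nu\varepsilon)=14L^2R^2/(t\varepsilon^2)$ times. ∎

*Proof of Theorem 3(a).* We propagate a bound on the distance, as in the analysis of geometric stepsizes [4, 5]. Set $R_0=R$. In epoch $k$, use (15) with $\bar R=R_k$ and $E=\alpha R_k$, so that $t=t_k=\min\{1,\alpha/(4\tau R_k)\}$. Define
$$R_{k+1}^2=R_k^2-\nu_k\alpha R_k=R_k^2\Big(1-\frac{t_k\alpha^2}{14L^2}\Big).$$
If $D_k\le R_k$, sharpness and (16) give $D_{k+1}^2\le D_k^2-2\nu_k\alpha D_k+\nu_k\alpha R_k$. The right side is convex in $D_k$ and is at most $R_{k+1}^2$ at both $0$ and $R_k$. Hence $D_k\le R_k$ for all $k$.

The increasing function $\psi(u)=4\tau u/\alpha+\log u$ satisfies
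$$\psi(R_k)-\psi(R_{k+1})\ge\frac{t_k\alpha^2}{28L^2}\Big(\frac{4\tau R_k}\alpha+1\Big)\ge\frac{\alpha^2}{28L^2}.$$
So $R_k\le\varepsilon$ once $k\ge112N_\star$. ∎

*Proof of Theorem 2(a).* Let $\bar x$ attain the minimum defining $F(x_k)$. The function being minimized is $2\tau$-strongly convex, so $f(x_k)-f(\bar x)\ge\frac{5\tau}2\|x_k-\bar x\|^2$. Take $\nu_k=\nu=\varepsilon^2/(42\tau L^2)$. Lemma 9 gives
$$\langle\bar d_k,x_k-\bar x\rangle\ge\tfrac{3\tau}2\|x_k-\bar x\|^2-3\nu L^2.$$
Using $\bar x$ as a candidate in the definition of $F(x_{k+1})$, we get
$$F(x_{k+1})\le F(x_k)-\tfrac\nu2\|\nabla F(x_k)\|^2+\tfrac{21}2\tau\nu^2L^2.$$
Until the target is met, each epoch decreases $F$ by at least $\nu\varepsilon^2/4$. Since $F(x_0)-\min F\le\Delta$, the result follows. ∎

## 5. Scope of the Results

The lower bounds concern the epoch iterates $x_k$ and their convex combinations, and the hard instance may depend on the method. Its components are unbounded below, which the hypotheses of the workshop paper [9] allow.

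Some restriction on the stepsizes within an epoch is necessary. If they could be chosen separately and could vanish, an incremental run could simulate independent sampling.

We have not optimized the constants, and we do not treat $m=2$. For arbitrary permutations, our upper and lower bounds have the same dependence on the accuracy but differ by a factor of order $m$.
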